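\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ns}{\mathcal{N}_{\rm sm}}
\newcommand{\Os}{O_{\rm sm}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sm}{\mathsf{m}}

\begin{document}
\title{A critical gain for the diffusion map based feedback particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
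\maketitle

\begin{abstract}
We study the feedback particle filter with $N$ particles and diffusion map bandwidth $\epsilon=N^{-\beta}$, for smooth models with unit noise and with the fixed point equation for the gain solved exactly. With the standard diffusion map weights, the algorithm is unstable at the scale $\sqrt\epsilon$ once the gain exceeds an explicit constant. This constant is about $3.36$ with the Stratonovich correction and about $0.92$ without it.

On $\R^d$ or the torus, for every $\beta<2/d$, the computed gain cannot approximate at any algebraic rate a regular field that exceeds this constant on a set visited by a positive fraction of the particles, as long as the ensemble mean of $|h|$ stays bounded, $h$ being the observation function. The error is the time integrated mean square error, and it includes the rescaled gradient when the correction is kept. The result applies even to linear Gaussian models.

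For the corrected filter on the torus, with a smooth positive prior and $\beta<2/(d+2)$, the threshold is sharp: below it the density and the gain converge at an algebraic rate. In this setting, Sinkhorn weights give convergence for gains of any size.
\end{abstract}

\noindent{\bf Keywords.} nonlinear filtering, feedback particle filter, diffusion maps, instability, Sinkhorn weights\\
\noindent{\bf AMS(MOS) subject classifications.} 60G35, 60H10, 60H15, 65C35, 93E11

\section{Introduction}
Consider a signal with values in $\D=\R^d$ or $\D=\T^d$ and a scalar observation,
\begin{equation}\label{eq:model}
dS_t=\M(S_t)dt+dV_t,\qquad dZ_t=h(S_t)dt+dW_t,\qquad S_0\sim\rho_0 .
\end{equation}
Here $V$ and $W$ are independent standard Wiener processes, and $\M$ and $h$ are $C^\infty$ and globally Lipschitz. Let $\rho_t$ be the conditional density of $S_t$ given the observations up to time $t$. The feedback particle filter (FPF) of \cite{YMM13} represents $\rho_t$ as the conditional law of the solution of
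\begin{equation}\label{eq:exact}
d\bar X_t=\M(\bar X_t)dt+d\bar V_t+K_t(\bar X_t)\Big(dZ_t-\frac{h(\bar X_t)+\rho_t(h)}2dt\Big)+\frac12(K_t\cdot\nabla)K_t(\bar X_t)dt .
\end{equation}
The last term is the Stratonovich correction. The exact gain $K_t$ is the gradient field satisfying
\begin{equation}\label{eq:poisson}
\nabla\cdot(\rho_tK_t)=-(h-\rho_t(h))\rho_t .
\end{equation}
Related representations and the solvability of \eqref{eq:poisson} are studied in \cite{CX10,LMMR15,PRS21}; see \cite{TM23} for a survey.

In practice the gain must be computed from the particles. Taghvaei, Mehta and Meyn \cite{TMM20} do this with diffusion maps \cite{CL06}. They analyse bias and variance for independent samples, and appeal to propagation of chaos to justify independence. Recent error bounds for other gain approximations also assume independent samples \cite{WSL26}. Pathiraja and Stannat \cite{PS21} began the analysis of the closed loop, in which the computed gain moves the particles from which it is computed. They study the mean field limit for fixed $\epsilon$, up to a stopping time and without the Stratonovich correction. They argue that this term matters little near the Gaussian case, and they propose restoring it and letting $\epsilon\to0$ and $N\to\infty$ simultaneously. We show that the outcome of this joint limit depends on the size of the gain.

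\subsection{Diffusion map based approximation of the gain}
Let $\sG=e^{\epsilon\Delta}$ be the heat operator on $\D$, and let $\mu$ be an empirical measure. Put $\nu=f\mu$, where the weight $f>0$ is defined by one of
\[
f=(\sG\mu)^{-1/2}\quad\text{(standard weights)},\qquad f\,\sG(f\mu)=1\quad\text{(Sinkhorn weights)}.
\]
The first choice is that of \cite{TMM20,PS21}. The second equation has a unique positive solution \cite{Sin64}, and was studied as a diffusion map normalisation in \cite{MC19,WR21}. The Markov operator $\sT\psi=\sG(\psi\nu)/\sG\nu$ has the invariant probability measure $\pi\propto(\sG\nu)\nu$. The approximate gain is defined by
\begin{equation}\label{eq:fixed}
\phi=\sT\phi+\epsilon(h-\pi(h)),\qquad K[\mu]=\nabla\sT(\phi+\epsilon h).
\end{equation}
The first equation determines $\phi$ up to a constant. We assume throughout that it is solved exactly.

\subsection{Problem statement}
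Let $\mu_t^N$ be the empirical measure of $X^1_t,\dots,X^N_t$, and put $K_t^N=K[\mu^N_t]$ and $\hat h_t=\mu^N_t(h)$. For $\vartheta\in\{0,1\}$ we consider
\begin{equation}\label{eq:system}
dX^i_t=\M(X^i_t)dt+dV^i_t+K^N_t(X^i_t)\Big(dZ_t-\frac{h(X^i_t)+\hat h_t}2dt\Big)+\frac\vartheta2(K^N_t\cdot\nabla)K^N_t(X^i_t)dt .
\end{equation}
The initial points have law $\rho_0$. They and the Wiener processes $V^i$ are independent of each other and of \eqref{eq:model}. The case $\vartheta=0$ is the system of \cite{PS21}. The case $\vartheta=1$ is \eqref{eq:exact} with the approximate gain, so $\nabla$ acts on the spatial argument only.

The coefficients are smooth functions of the configuration. Hence there is a unique strong solution, which is global on $\T^d$ and exists up to a possible explosion on $\R^d$. All errors below are set to $+\infty$ if explosion occurs before the fixed time horizon $T$. We take $\epsilon=N^{-\beta}$. The condition $\beta<2/d$ says that $\sqrt\epsilon$ is larger than the distance between particles by a power of $N$.

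Call a random vector field $\bar K_t(x)$ \emph{regular} if it is adapted to $Z$ and, almost surely, it is $C^1$ in $x$ with locally bounded gradient and locally $\frac14$-H\"older in $t$, locally uniformly in $x$. We compare the coefficients of \eqref{eq:system} with such a field through
\[
\E_N(\bar K)=\int_0^T\frac1N\sum_{i=1}^N\Big(|K^N_t-\bar K_t|^2+\vartheta\,\epsilon\,|\nabla K^N_t-\nabla\bar K_t|^2\Big)(X^i_t)\,dt .
\]

\subsection{Statement of the main results}
Define
\begin{equation}\label{eq:crit}
m_*=\max_{s>0}\frac{s(2-e^{-s})}{e^s-1},\qquad \kappa_\vartheta=(m_*^2-\vartheta m_*)^{-1/2}.
\end{equation}
The function being maximised equals $1+s/2+O(s^2)$ near zero and vanishes at infinity, so $1<m_*<\infty$. Numerically, $m_*\approx1.082$, $\kappa_0\approx0.924$ and $\kappa_1\approx3.36$. We say that a statement holds \emph{with high probability on} an event if the part of that event where it fails has probability tending to zero.

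\begin{theorem}\label{th:unstable}
{\bf Instability above the critical gain.} Let $\D=\R^d$ or $\T^d$, $\vartheta\in\{0,1\}$ and $0<\beta<2/d$, and use the standard weights. Let $\bar K$ be regular and let $a,c>0$. Then $\E_N(\bar K)>N^{-a}$ with high probability on the event
\[
\mathcal S_N(c)=\Big\{\sup_{t\le T}\mu^N_t(|h|)\le\frac1c,\quad
\int_0^T\mu^N_t\big\{x:\ |x|\le1/c,\ |\bar K_t(x)|\ge\kappa_\vartheta+c\big\}\,dt\ge c\Big\}.
\]
\end{theorem}

\begin{theorem}\label{th:stable}
{\bf Convergence below the critical gain.} Let $\D=\T^d$, $\vartheta=1$ and $0<\beta<2/(d+2)$, and let $\rho_0$ be smooth and positive. Put $\delta_N=\epsilon+(N\epsilon^{d/2})^{-1/2}$. For every $a>0$ the bound
\[
\sup_{t\le T}\Big(\|\sG\mu^N_t-\rho_t\|_\infty+\|K^N_t-K_t\|_\infty+\sqrt\epsilon\,\|\nabla K^N_t-\nabla K_t\|_\infty\Big)\le N^a\delta_N
\]
holds with high probability
\begin{enumerate}
\item[(i)] on the event $\{\sup_{t\le T}\|K_t\|_\infty<\kappa_1\}$, for the standard weights;
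\item[(ii)] on the whole probability space, for the Sinkhorn weights.
\end{enumerate}
\end{theorem}

For $\beta=2/(d+4)$ we have $\delta_N=2N^{-2/(d+4)}$. The two theorems give the following dichotomy.

\begin{corollary}\label{co:sharp}
{\bf Sharpness of the threshold.} In the setting of Theorem \ref{th:stable}, with the standard weights, let $\E_N^*=\E_N(K)+\int_0^T\|\sG\mu^N_t-\rho_t\|_{L^1}^2dt$. For every $a>0$, with high probability,
\[
\E^*_N\le N^a\delta_N^2\ \text{ on }\Big\{\sup_{t\le T}\|K_t\|_\infty<\kappa_1\Big\},\qquad
\E^*_N>N^{-a}\ \text{ on }\Big\{\sup_{t\le T}\|K_t\|_\infty>\kappa_1\Big\}.
\]
\end{corollary}

Both cases occur, since $K_0$ is linear in $h$ and $K_t$ is continuous in $t$. Next consider a linear Gaussian model. The exact gain is then constant in space, so the correction in \eqref{eq:exact} vanishes identically. Leaving it out of \eqref{eq:system} is nevertheless not harmless.

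\begin{corollary}\label{co:linear}
{\bf No algebraic rate of trajectorial convergence.} Let $\D=\R^d$, let $\M$ and $h$ be linear, and let $\rho_0$ be Gaussian. Take $\vartheta=0$, $0<\beta<2/d$ and the standard weights. Let $\bar X^i$ solve \eqref{eq:exact} with the same initial point and Wiener process as $X^i$. If the Kalman gain satisfies $|K_t|>\kappa_0$ for some $t\le T$, then for every $a>0$
\[
\PP\Big(\sup_{t\le T}\frac1N\sum_{i=1}^N|X^i_t-\bar X^i_t|^4\le N^{-a}\Big)\to0 .
\]
\end{corollary}

For example, if $d=1$, $\M=0$ and $h(x)=Hx$ with $H\ne0$, the Riccati equation gives $|K_t|\to1>\kappa_0$. So for large $T$ the corollary applies to a Brownian motion observed in white noise.

Theorem \ref{th:unstable} excludes algebraic rates. It does not exclude slower convergence of the gain, or weak convergence of $\mu^N_t$. We do not prove convergence on $\R^d$ or for $\vartheta=0$, so $\kappa_0$ is shown to be sharp only for the linearised equation.

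The main difficulty in Theorem \ref{th:unstable} is that a small mean square error allows regions where the gain is uncontrolled. These regions act instantaneously on all particles through \eqref{eq:fixed}, and could in principle cancel the instability elsewhere. We show that, in a box where the error is small, all such influences are confined to a space of low dimension that is known in advance. The noises $V^i$ excite more unstable directions than this space can contain. The forward and backward solution formulae used here follow the classical Lyapunov--Perron method \cite{Hen81}.

Section \ref{sec:gain} describes how the gain responds to a perturbation of the density. Section \ref{sec:unstable} proves Theorem \ref{th:unstable} and Corollary \ref{co:linear}. Section \ref{sec:stable} proves Theorem \ref{th:stable} and Corollary \ref{co:sharp}. The proofs of the lemmas are in the appendices.

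\section{Analytic properties of the gain}\label{sec:gain}
The law of $Z$ on $[0,T]$ is absolutely continuous with respect to Wiener measure, with a density that does not depend on $N$. We may therefore assume in all proofs that $Z$ is a Wiener process.

Put $r=\sqrt\epsilon$, and let $\xi$ be the Fourier variable dual to $y=x/r$. With $s=|\xi|^2$, the operator $\sG$ has symbol $e^{-s}$. We also use the multipliers
\[
\sB=\frac{1-e^{-s}}s,\qquad
\sQ=\begin{cases}2-e^{-s}&\text{(standard)}\\ 2/(1+e^{-s})&\text{(Sinkhorn)}\end{cases},\qquad \sm=\sQ\sG\sB^{-1}.
\]
All of them equal $1$ at $\xi=0$. For the standard weights $0<\sm\le m_*$, and the maximum is attained. For the Sinkhorn weights $\sm=s/\sinh s\le1$. Given $\kappa\in\R^d$, define
\begin{equation}\label{eq:lambda}
\lambda(\xi)=-\tfrac12|\xi|^2+\tfrac12(\kappa\cdot\xi)^2(\sm^2-\vartheta\sm).
\end{equation}
This will be the growth rate, in the time unit $\epsilon$, of a density perturbation at a place where the gain is $\kappa$.

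For the standard weights, $\sup\lambda>0$ if $|\kappa|>\kappa_\vartheta$, and $\lambda\le-c|\xi|^2$ if $|\kappa|<\kappa_\vartheta$. For the Sinkhorn weights with $\vartheta=1$, we have $\lambda\le-|\xi|^2/2$ for every $\kappa$. Thus the corrected filter is unstable only because the standard weights make $\sm$ exceed $1$. For $\vartheta=0$ and $\sm=1$, the condition $|\kappa|<1$ has the form of the stochastic parabolicity condition \cite{RL18}.

We use two standard estimates. Let $\theta$ be a smooth compactly supported function equal to $1$ on the unit ball, and let $\theta_y$ be its translate by $y$. If $|\partial^\alpha P(\xi)|\le A(1+|\xi|)^l$ for $|\alpha|\le j$, then commuting $P(D)$ with the coordinates $j$ times gives
\begin{equation}\label{eq:pseudo}
\|\theta_yP(D)\theta_{y'}\|_{H^p\to H^{p-l}}\le C_{p,j}A\,(1+|y-y'|)^{-j}.
\end{equation}
For a continuous local martingale $\mathfrak n$ in a Hilbert space, started at zero, stopping and the Burkholder--Davis--Gundy inequality give
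\begin{equation}\label{eq:bdg}
\PP\big(\sup\|\mathfrak n\|\ge LA,\ \langle\mathfrak n\rangle\le A^2\big)\le C_jL^{-j}\qquad\text{for every }j .
\end{equation}
Here $A$ may depend on the initial $\sigma$-field.

On the torus we use the uniformly local norms of \cite{Kat75} at scale $r$,
\[
\|F\|_j=\sup_x\|\theta(y)F(x+ry)\|_{H^j(dy)} .
\]
Fix a large integer $p$. In the next lemma, in Section \ref{sec:stable} and in Appendix \ref{app:lin}, the notation $F=O(A)$ means $\|F\|_{-p-j}\le N^{o(1)}A$, with $j$ bounded independently of $p$. The notation $F=\Os(A)$ means $\|F\|_j\le N^{o(1)}A$ for every $j$. A derivative in $x$ costs a factor $r^{-1}$. If $z=O(A)$, $F$ is a fixed smooth function and $P$ is one of $\sG,\sB^{\pm1},\sQ,\sm$, then \eqref{eq:pseudo} gives
\begin{equation}\label{eq:comm}
P(Fz)-FPz=O(rA),\qquad Pz-z=\nabla\cdot O(rA).
\end{equation}
The same holds with $\Os$ throughout.

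\begin{lemma}\label{lem:lin}
{\bf Linearisation of the gain.} Let $\rho$ be a smooth positive density on $\T^d$ with exact gain $K$. Let $\mu$ be an empirical measure, and put $w=\mu-\rho$. Suppose that $\|w\|_{-p}\le\delta$, where $\epsilon\le\delta\le N^{-a}r$ for some $a>0$. Put $e=\epsilon+\delta^2/r$. Then, for either choice of weights, $K[\mu]-K=\Os(\delta)$ and
\[
\RR:=\nabla\cdot(\mu K[\mu])+(h-\mu(h))\mu=(1-\sm)\nabla\cdot(Kw)+\nabla\cdot O(e)+O(e).
\]
The constants depend on $\rho$ only through $\min\rho$ and bounds on its derivatives.
\end{lemma}

\section{Instability above the critical gain}\label{sec:unstable}
In this section the weights are standard. A quantity is \emph{negligible} if it is smaller than every power of $1/N$.

Fix a time $t_0$, and choose $x_0\in\D$, $\kappa\in\R^d$ and $n\ge1$, all measurable at time $t_0$. We pass to the moving microscopic frame
\[
t=t_0+\epsilon s,\qquad x=x_0+r(y+\kappa Z_s).
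\]
Here $Z_s$ now denotes the Wiener process $r^{-1}(Z_{t_0+\epsilon s}-Z_{t_0})$, the $V^i$ are rescaled likewise, and $\mathcal F_0$ is the $\sigma$-field at time $t_0$. Let $Y^i_s$ be the position of particle $i$ in this frame, and put
\[
\mu_s=n^{-1}\sum_i\delta_{Y^i_s},\qquad u=\mu-1,\qquad k=K^N-\kappa .
\]
On the torus, functions and measures are extended periodically. Derivatives refer to $y$, and $B_L=\{|y|<L\}$. The system becomes
\begin{equation}\label{eq:micro}
dY^i=dV^i+k(Y^i)dZ+q(Y^i)ds,\qquad
q=r\Big(\M-(\kappa+k)\frac{h+\hat h}2\Big)+\frac\vartheta2((\kappa+k)\cdot\nabla)k .
\end{equation}
The operator $\sT$ is unchanged when $\mu$ is multiplied by a constant. After dividing $\phi$ by $r$, equation \eqref{eq:fixed} reads
\begin{equation}\label{eq:microfixed}
\phi-\sT\phi=r(h-\pi(h)),\qquad k=\nabla\chi+r\nabla(\sT h-h),\qquad \chi:=\phi-\phi(0)-\kappa\cdot y .
\end{equation}

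\subsection{Intermediate results}
\begin{definition}
Fix $c,C_0,a_0>0$ such that $\delta=N^{-a_0}$ satisfies $r\le\delta^2$. The box is \emph{quiet} if $|x_0|\le C_0$, $\kappa_\vartheta+c\le|\kappa|\le C_0$, $\delta^{-2}\le n\le N$, there is no explosion for $s\le1/\delta$, and the following hold.
\begin{enumerate}
\item[(Q1)] $|\langle u_s,\psi\rangle|\le\delta$ for all $s\le1/\delta$ and all $1$-Lipschitz $\psi$ supported in a unit ball contained in $B_{1/\delta}$.
\item[(Q2)] $\int_0^{1/\delta}\int_{B_{1/\delta}}|k_s|^2d\mu_s\,ds\le\delta^2$.
\item[(Q3)] $\mu^N_{t_0+\epsilon s}(|h|)\le C_0$ and $|Z_s|\le1/\delta$ for all $s\le1/\delta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:box}
{\bf Existence of quiet boxes.} Suppose that the conclusion of Theorem \ref{th:unstable} fails. Then there are $c,C_0,a_0$ and, along a subsequence, choices of $t_0,x_0,\kappa,n$ for which the box is quiet with probability bounded away from zero.
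\end{lemma}

Put $b(s)=\delta+\|k_s\|_{L^2(B_{1/(2\delta)},\,\mu_s)}$. The next lemma shows that the gain is smooth inside a quiet box, whatever the particles outside are doing.

\begin{lemma}\label{lem:reg}
{\bf Local regularity of the gain.} In a quiet box we have $b(s)\le N^C$ and $r|\pi(h)|\le Cb(s)$. On $B_{1/(4\delta)}$ we have
\[
|\nabla^{j+1}\chi|+|\nabla^jk|\le C_jb(s)\qquad\text{for all }j\ge0 .
\]
At points of this ball, particles at distance greater than $\log^2N$ contribute negligibly to $\sG\mu$, $\sG\nu$, $\sG(h\nu)$, $\sG(\chi\nu)$ and their derivatives.
\end{lemma}

We now make precise what it means to be close to a space of low dimension. Let $R=N^\gamma$, where $0<\gamma<a_0$ is chosen at the end. In the rest of this section, \emph{the exponents $C$ in factors $R^C$ do not depend on $\gamma$, on Sobolev indices, or on the parameter $\iota$ below.} We work on a ball $B$ about the origin whose radius is a fixed fraction of $R$. We work on a time interval $[0,\tau]$, where $\tau$ is a fixed power of $\log N$. All statements hold with high probability on the event that the box is quiet.

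\begin{definition}
Let $e(s)\ge N^{-2}$. An adapted process $w$ belongs to $\NN(e)$ if, for every $\iota>0$, there are an integer $p$ and an $\mathcal F_0$-measurable subspace $\mathcal W\subset H^{-p}(B)$ with
\[
\dim\mathcal W\le N^\iota,\qquad \operatorname{dist}(w_s,\mathcal W)\le R^Ce(s)\quad\text{for all }s\le\tau .
\]
It belongs to $\Ns(e)$ if, for every $\iota$ and every $p$, such a subspace exists in $H^p(B)$. In either case we say that $w$ has \emph{size} $A$ if the bound holds with $\mathcal W=0$ and $A$ in place of $e$.
\end{definition}

We call a symbol $P$ \emph{tame of order $l$} if $|\partial^\alpha P(\xi)|\le(\log N)^{C_\alpha}(1+|\xi|)^l$ for every $\alpha$.

\begin{lemma}\label{lem:rules}
{\bf Rules of calculus.} The classes above are stable under sums, and have the following properties.
\begin{enumerate}
\item[(a)] If $w_1\in\Ns(e_1)$ and $w_2\in\NN(e_2)$ have sizes $A_1$ and $A_2$, then $w_1w_2\in\NN(A_1e_2+A_2e_1)$. If both factors are in $\Ns$, so is the product.
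\item[(b)] Let $w\in\NN(e)$ be the restriction of a process bounded by $N^C$ in some $H^{-p}(\R^d)$, and let $P$ be tame. Then $P(D)w\in\NN(e)$ on the ball of half the radius. One subspace serves for all symbols with given bounds, so $P$ may be random and depend on time. The result is in $\Ns(e)$ if $w$ is, or if $P$ is tame of every negative order.
\item[(c)] Let $\alpha\in\NN(e_1)$ and $\alpha'\in\NN(e_2)$. Suppose that $\int_0^\tau e_1\le R^Ce$ and $\int_0^\tau e_2^2\le R^Ce^2$, where $e$ is $\mathcal F_0$-measurable. Then $\int_0^\cdot\alpha\,ds+\int_0^\cdot\alpha'\,dZ\in\NN(e)$.
\end{enumerate}
\end{lemma}

By (Q1), $u$ has size $\delta$. By Lemma \ref{lem:reg}, $\chi$ and $k$ have size $b$ in the smooth sense. We shrink $B$ by a fixed factor whenever necessary. This happens a number of times that depends only on $a_0$ and $\beta$.

\begin{lemma}\label{lem:static}
{\bf Response of the gain.} Let $u\in\NN(e)$, where $e$ is $\mathcal F_0$-measurable and $n^{-1/2}\le e\le\delta$. Then
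\[
k\in\Ns((1+b)e),\qquad \nabla\cdot k+\sm\,\kappa\cdot\nabla u\in\NN(be).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th:unstable}}
By Lemma \ref{lem:box} it suffices to show that the probability of a quiet box tends to zero.

\medskip\noindent\emph{Step 1: the equation for $u$.} It\^o's formula and \eqref{eq:micro} give
\[
du=\Big(\tfrac12\Delta u+\tfrac12\nabla^2:(k\otimes k\,\mu)-\nabla\cdot(q\mu)\Big)ds-\nabla\cdot(k\mu)dZ+d\mathfrak m,
\]
where $\langle d\mathfrak m,\psi\rangle=n^{-1}\sum_i\nabla\psi(Y^i)\cdot dV^i$.

Assume that $u\in\NN(e)$ as in Lemma \ref{lem:static}. Let $\zeta$ be a smooth cutoff, supported in $B$ and equal to $1$ on the ball of half the radius. Put $A=\sm\,\kappa\cdot\nabla$. Define $\alpha$ and $\alpha'$ on $\R^d$ by
\[
d(\zeta u)=\Big(\tfrac12\Delta+\tfrac\vartheta2(\kappa\cdot\nabla)A\Big)(\zeta u)\,ds+A(\zeta u)\,dZ+\alpha\,ds+\alpha'\,dZ+\zeta\,d\mathfrak m .
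\]
They are bounded by $N^C$ in a negative Sobolev space. On a smaller ball,
\begin{equation}\label{eq:sources}
\alpha\in\NN((b+b^2)e),\qquad\alpha'\in\NN(be).
\end{equation}
Indeed, the terms $-\nabla\cdot k$ and $-\frac\vartheta2(\kappa\cdot\nabla)\nabla\cdot k$ are handled by Lemma \ref{lem:static}. Every other term contains two of the factors $u$ and $k$, or a factor $r\le\delta\le b$, and is handled by Lemma \ref{lem:rules}(a). Here $\M$ and $h$ belong to $\Ns(N^{-2})$, since they are close to their Taylor polynomials in $y$ of a sufficiently high fixed degree.

Put $U_s=e^{-Z_sA}$. Both $U_s$ and its inverse are tame, since $|Z_s|\le\tau$ with high probability. By It\^o's formula, $\tilde u=U(\zeta u)$ satisfies
\begin{equation}\label{eq:conj}
d\tilde u=\lambda(D)\tilde u\,ds+dF,\qquad F=F'+\int_0^\cdot U\zeta\,d\mathfrak m,\qquad F'=\int_0^\cdot U(\alpha-A\alpha')ds+\int_0^\cdot U\alpha'dZ,
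\end{equation}
with $\lambda$ as in \eqref{eq:lambda}. By (Q2), $\int_0^\tau b^2\le R\delta^2$. Hence \eqref{eq:sources} and Lemma \ref{lem:rules} give $F'\in\NN(\delta e)$. The support of $\zeta$ contains at most $CnR^d$ particles, so \eqref{eq:bdg} shows that $\int U\zeta\,d\mathfrak m$ has size $n^{-1/2}$. Therefore
\[
F\in\NN(e_+),\qquad e_+=\max(\delta e,n^{-1/2}).
\]

\medskip\noindent\emph{Step 2: improvement of $e$.} Put $\tau'=\tau/\log^3N$. Let $P_+=\omega(\tau'\lambda(\xi))$, where $\omega$ is smooth, takes values in $[0,1]$, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The support of $P_+$ lies in a fixed compact set. For $t\le\tau'$ we solve \eqref{eq:conj} forwards on the range of $1-P_+$ and backwards on the range of $P_+$:
\begin{align}
(1-P_+)\tilde u_t&=(1-P_+)\Big[e^{t\lambda}\tilde u_0+F_t+\int_0^t\lambda e^{(t-s)\lambda}F_s\,ds\Big],\notag\\
P_+\tilde u_t&=P_+\Big[e^{-(\tau-t)\lambda}(\tilde u_\tau-F_\tau)+F_t-\int_t^\tau\lambda e^{-(s-t)\lambda}F_s\,ds\Big].\label{eq:back}
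\end{align}
These identities hold pathwise, and all the multipliers in them are tame. The term containing $\tilde u_\tau-F_\tau$ is negligible, because $(\tau-t)\lambda\ge\log^2N$ on the support of $P_+$. The datum $\tilde u_0$ spans an $\mathcal F_0$-measurable line. Lemma \ref{lem:rules}(b) now gives $u\in\NN(e_+)$ on $[0,\tau']$ and on a smaller ball.

Start from $e=\delta$ and a sufficiently high power $\tau$ of $\log N$. After at most $\lceil1/a_0\rceil$ repetitions we obtain $u\in\NN(n^{-1/2})$, with $\tau=\log^4N$.

\medskip\noindent\emph{Step 3: the noise must be close to a small subspace.} Apply Step 1 once more, with $e=n^{-1/2}$. This gives $F'\in\NN(\delta n^{-1/2})$. Define
\[
\Xi_t=\int_0^te^{-s\lambda}P_+U_s\,\zeta\,d\mathfrak m_s .
\]
After integration by parts, \eqref{eq:back} at $t=0$ says that
\[
\Xi_\tau=-P_+\tilde u_0-P_+\int_0^\tau\lambda e^{-s\lambda}F'_s\,ds
\]
up to a negligible error. The symbol $P_+$ is compactly supported. So there are a ball $B'$ of radius comparable to $R$ and an $\mathcal F_0$-measurable subspace $\mathcal W\subset L^2(B')$ such that
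\begin{equation}\label{eq:upper}
\dim\mathcal W\le R^{1/2},\qquad\|\Pi\Xi_\tau\|_{L^2(B')}\le R^C\delta n^{-1/2}\le n^{-1/2}.
\end{equation}
Here $\Pi$ is the projection onto $\mathcal W^\perp$, and we have now chosen $\gamma$ so that $R^C\delta\le1$. We may assume that $\zeta=1$ on $B'$.

\medskip\noindent\emph{Step 4: it is not close.} Put $P_s=e^{-s\lambda}P_+U_s$. As a martingale in $L^2(B')$, $\Xi$ has covariance rate $\mathcal C_s$, where
\[
\langle\mathcal C_s\psi,\psi\rangle=n^{-1}\int|\nabla(\zeta P_s^*\psi)|^2d\mu_s .
\]
The symbol of $P_s$ is bounded by $1$ and has support in a fixed compact set, and unit balls have bounded $\mu_s$-mass. Sobolev embedding therefore gives $\|\mathcal C_s\|\le C/n$. Summing over the particles gives $\operatorname{tr}\mathcal C_s\le CR^d/n$.

Since $\kappa_\vartheta+c\le|\kappa|\le C_0$, we have $\lambda\ge c'>0$ on a ball of fixed radius in $\xi$. On that ball $P_+=1$ for large $N$. Hence $\|\xi P_s(\xi)\|_{L^2}\ge c'$ for $s\le1$. By \eqref{eq:pseudo}, each particle in the central half of $B'$ contributes at least $c'/n^2$ to the trace. Thus $\operatorname{tr}\mathcal C_s\ge c'R^d/n$ for $s\le1$. Projecting with $\Pi$ removes at most $CR^{1/2}/n$ from the trace. Finally,
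\[
\|\Pi\Xi_\tau\|^2=\int_0^\tau\operatorname{tr}(\Pi\mathcal C_s\Pi)\,ds+2\int_0^\tau\langle\Pi\Xi_s,d\Xi_s\rangle .
\]
By \eqref{eq:bdg}, $\sup\|\Xi\|^2\le\tau^2R^d/n$ with high probability. The last integral then has quadratic variation at most $C\tau^3R^d/n^2$. So it is at most $\tau^2R^{d/2}/n$ in absolute value, with high probability. It follows that $\|\Pi\Xi_\tau\|^2\ge c'R^d/(2n)$.

This bound and \eqref{eq:upper} are incompatible, yet both hold with high probability on the quiet event. The probability of that event therefore tends to zero.\qed

\subsection{Proof of Corollary \ref{co:linear}}
Put $y_i=X^i-\bar X^i$ and $k_i=K^N(X^i)-K$, and let $\mathcal A_N$ be the event in the corollary. With high probability, the Kalman mean and all the $|\bar X^i_t|$ are at most $\log N$ on $[0,T]$. On $\mathcal A_N$ we then have
\[
dy_i=k_i\,dZ+q_i\,dt,\qquad |q_i|\le C(1+|k_i|)(\log N+|y_i|).
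\]
Consequently $2|y_i||q_i|\le\frac12|k_i|^2+C(|y_i|+|y_i|^4)\log^2N$.

Let $\E(t)=\int_0^tN^{-1}\sum_i|k_i|^2$. It\^o's formula for $N^{-1}\sum_i|y_i|^2$ gives
\[
\tfrac12\E(t)\le CN^{-a/4}\log^2N+|\mathfrak n_t|,\qquad\langle\mathfrak n\rangle_t\le4N^{-a/2}\E(t),
\]
where $\mathfrak n$ is a local martingale. Stop when $\E$ reaches $N^{-a/8}$, and apply \eqref{eq:bdg}. This shows that $\E_N(K)\le N^{-a/8}$ with high probability on $\mathcal A_N$.

On $\mathcal A_N$, the quantity $\sup_t\mu^N_t(|x|)$ is bounded in probability. Also $|K_t|>\kappa_0$ on a time interval. Hence $\limsup_N\PP(\mathcal A_N\setminus\mathcal S_N(c))\to0$ as $c\to0$, and Theorem \ref{th:unstable} gives $\PP(\mathcal A_N)\to0$.\qed

\section{Convergence below the critical gain}\label{sec:stable}
\subsection{Intermediate results}
We return to the original variables on $\T^d$, with $\vartheta=1$. The robust form of the filter \cite{Cla78,BC09} is $\rho_t\propto e^{hZ_t}\Theta_t$, where $\Theta_0=\rho_0$ and
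\begin{equation}\label{eq:robust}
\partial_t\Theta=\mathcal L_t\Theta,\qquad\mathcal L_t\Theta=e^{-hZ_t}\big(\tfrac12\Delta-\nabla\cdot\M\big)(e^{hZ_t}\Theta)-\tfrac12h^2\Theta .
\end{equation}
Here $\nabla\cdot\M$ denotes the operator $F\mapsto\nabla\cdot(\M F)$.

Stop when the $\frac14$-H\"older norm of $Z$ reaches a large constant. For the standard weights, also stop when $\|K_t\|_\infty$ reaches $\kappa_1-c$. It suffices to prove Theorem \ref{th:stable} up to this time. Before it, parabolic regularity and the maximum principle show that $\rho_t$ is bounded below. They also show that $\rho_t$ and $K_t$ are bounded and $\frac14$-H\"older in time, with values in every $C^j$. In particular, $K$ is regular. Moreover, \eqref{eq:lambda} satisfies $\lambda\le-c'|\xi|^2$ for every $\kappa=K_t(x)$.

Write $\mu=\mu^N$, $w=\mu-\rho$ and $n=Nr^d$. Since $\beta<2/(d+2)$, we may take $a$ so small that
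\[
\delta:=N^a\delta_N\le N^{-a}r,\qquad r^{1/2}\le N^{-a}.
\]
With $e=N^{-a}\delta$, each of $\epsilon$, $n^{-1/2}$, $\delta^2/r$ and $r^{1/2}\delta$ is at most $e$. We will choose $\gamma$ small compared with $a$, and then $p$ large compared with $1/\gamma$.

Stop in addition when $\|w_t\|_{-p}$ reaches $\delta$. All estimates below hold with high probability, uniformly up to the combined stopping time. Lemma \ref{lem:lin} applies up to that time. By positivity of $\mu$, a ball of radius $r$ contains at most $Cn$ particles, and $\|w\|_{-d}\le C$. Rosenthal's inequality and a union bound give $w_0=O(n^{-1/2})$.

Apply It\^o's formula to \eqref{eq:system}, and substitute $\nabla\cdot(\mu K^N)=\RR-(h-\hat h)\mu$. The result is
\begin{equation}\label{eq:ks}
d\mu=\big(\tfrac12\Delta\mu-\nabla\cdot(\M\mu)\big)dt+\big((h-\hat h)\mu-\RR\big)(dZ-\hat h\,dt)+\tfrac12\nabla\cdot(K^N\RR)\,dt+\nabla\cdot d\mathfrak n,
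\end{equation}
where $\mathfrak n=-N^{-1}\sum_i\int\delta_{X^i}dV^i$. The filter $\rho$ solves the same equation without $\RR$ and $\mathfrak n$, and with $\rho(h)$ in place of $\hat h$. Since $\RR=O(\delta/r)$, Lemma \ref{lem:lin} also gives
\begin{equation}\label{eq:KR}
K^N\RR=K(1-\sm)\nabla\cdot(Kw)+\nabla\cdot O(e)+O(e).
\end{equation}

Suppose that a martingale $\mathfrak n'$ has quadratic variation rate at most $A^2$ in each of the local Hilbert norms defining $\|\cdot\|_j$. Then \eqref{eq:bdg} and a union bound over a grid give
\begin{equation}\label{eq:holder}
\|\mathfrak n'_t-\mathfrak n'_s\|_j\le N^{o(1)}A\,(|t-s|+\epsilon)^{1/2}\qquad\text{for all }s,t .
\end{equation}
For $\mathfrak n$ we can take $A=Cn^{-1/2}$.

\subsection{Proof of Theorem \ref{th:stable}}
\emph{Step 1: high frequencies.} Take $(t_0,x_0)$ on a grid with time step $\epsilon$ and space step $r$. Put $\kappa=K_{t_0}(x_0)$ and $\tau=N^{3\gamma}$. Use the variables $y=(x-x_0)/r$ and $s=(t-t_0)/\epsilon\in[0,\tau]$, and rescale the Wiener processes as before. Put $A=-(1-\sm)\kappa\cdot\nabla$. Then \eqref{eq:ks}, \eqref{eq:KR} and Lemma \ref{lem:lin} give
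\[
dw=\tfrac12\big(\Delta+(1-\sm)(\kappa\cdot\nabla)^2\big)w\,ds+Aw\,dZ+\alpha\,ds+\alpha'dZ+d\mathfrak m,
\]
where $\mathfrak m$ is the rescaled martingale $\nabla\cdot\mathfrak n$.

The local norms of $\alpha$ and $\alpha'$ at $y$ are at most $N^{o(1)}\tau(1+|y|)e$. Indeed, the lower order terms contribute $r\delta$, and the remainders contribute $e$. Replacing $K$ by $\kappa$ costs $C(r(1+|y|)+(\epsilon\tau)^{1/4})\delta$.

As in \eqref{eq:conj}, $\tilde w=e^{-Z_sA}w$ solves $d\tilde w=\lambda(D)\tilde w\,ds+dF$. The symbol is again \eqref{eq:lambda}, because $(1-\sm)^2-(1-\sm)=\sm^2-\sm$. By \eqref{eq:pseudo} with $j=d+2$ and by \eqref{eq:holder}, the local norm of $F$ at $y$ is at most $N^{C\gamma}(1+|y|)e$. The exponent $C$ depends only on $d$. We have
\[
w_s=e^{Z_sA}\Big[e^{s\lambda}w_0+F_s+\int_0^s\lambda e^{(s-s')\lambda}F_{s'}\,ds'\Big].
\]

Let $P_{\rm hi}$ be a smooth function of $N^\gamma\xi$ that vanishes for $|\xi|\le N^{-\gamma}$ and equals $1$ for $|\xi|\ge2N^{-\gamma}$. For $s\ge\tau/2$, the symbol $P_{\rm hi}e^{s\lambda}$ and its derivatives are negligible, since $\lambda\le-c'|\xi|^2$. For times $t\le\epsilon\tau$ we instead take $t_0=0$ and use $w_0=O(e)$. Evaluating near $y=0$ and letting the grid point vary, we obtain
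\[
P_{\rm hi}w_t=O(N^{C\gamma}e).
\]

Choose $\gamma$ so that $N^{C\gamma}e\le e_1:=N^{-2\gamma}\delta$. Since $1-\sm$ vanishes to second order at $\xi=0$, the kernel of $(1-\sm)(1-P_{\rm hi})$ has $L^1$ norm at most $CN^{-2\gamma}$. Together with \eqref{eq:comm}, this gives $(1-\sm)(Kw)=O(e_1)$. Therefore
\begin{equation}\label{eq:small}
\RR\ \text{ and }\ K^N\RR\quad\text{are both of the form}\quad\nabla\cdot O(e_1)+O(e_1).
\end{equation}

\medskip\noindent\emph{Step 2: comparison with the filter.} Put $\Gamma_t=\exp(\int_0^t\hat h\,dZ-\frac12\int_0^t\hat h^2ds)$ and $\Theta^N=\Gamma e^{-hZ}\mu$. Since $h$ is bounded, $\sup_t\Gamma_t$ is bounded in probability. By \eqref{eq:ks},
\[
d\Theta^N=\mathcal L_t\Theta^Ndt+\Gamma e^{-hZ}\Big[-\RR\,dZ+\big(h\RR+\tfrac12\nabla\cdot(K^N\RR)\big)dt+\nabla\cdot d\mathfrak n\Big].
\]
By \eqref{eq:small}, the source is a sum of two kinds of terms. The first is $\nabla^jF_j\,dt$ with $j\le2$ and $F_j=O(e_1)$. The second is $\nabla^jd\mathfrak n'$ with $j\le1$, where $\mathfrak n'$ satisfies \eqref{eq:holder} with $A=e_1$.

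The heat semigroup satisfies $\|\nabla^je^{t\Delta/2}F\|_{l-j}\le C(t+\epsilon)^{-j/2}\|F\|_l$. We also have
\[
\int_0^te^{(t-s)\Delta/2}d\mathfrak n'_s=e^{t\Delta/2}\mathfrak n'_t+\int_0^t\tfrac12\Delta e^{(t-s)\Delta/2}(\mathfrak n'_s-\mathfrak n'_t)\,ds .
\]
Hence the convolution of the source with the heat semigroup is $O(e_1)$. The only loss is $\int_0^T(t+\epsilon)^{-1}dt\le C\log N$.

The operator $\mathcal L_t-\frac12\Delta$ is of first order, with smooth bounded coefficients, and $\|\nabla e^{t\Delta/2}F\|_l\le Ct^{-1/2}\|F\|_l$. Duhamel's formula and the singular Gronwall lemma \cite[Lemma 7.1.1]{Hen81} give $\Theta^N-\Theta=O(e_1)$. Multiplying by $e^{hZ}$ and normalising, we obtain $w=O(e_1)$.

\medskip\noindent\emph{Step 3: removal of the stopping time.} We have shown that $\|w\|_{-p-j}\le N^{-\gamma}\delta$, with $j$ independent of $p$. Interpolating with $\|w\|_{-d}\le C$ gives
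\[
\|w\|_{-p}\le C(N^{-\gamma}\delta)^{1-j/(p+j-d)}\le\delta/2
\]
if $p$ is large enough, since $\delta\ge1/N$. By continuity, with high probability the level $\delta$ is never reached. The theorem now follows from Lemma \ref{lem:lin} and the bound $\|\sG\mu-\rho\|_\infty\le C(\delta+\epsilon)$, since $a$ is arbitrarily small.\qed

\subsection{Proof of Corollary \ref{co:sharp}}
The upper bound follows from Theorem \ref{th:stable}. On the second event, $|K_t(x)|>\kappa_1+c$ on a nonempty open set of points $(t,x)$, for some random $c>0$. If $\E_N^*\le N^{-a}$, test $\sG\mu^N-\rho$ against a smooth nonnegative function supported in that set. Since $\rho>0$, the event $\mathcal S_N(c)$ then holds for large $N$, after decreasing $c$. Apply Theorem \ref{th:unstable} for each fixed $c$, and let $c\to0$.\qed

\appendix
\section{Proof of lemma \ref{lem:lin}}\label{app:lin}
Write $\sigma=\sqrt\rho$ and $\nu=\sigma+v$. Note that $r\delta\le e\le2\delta$.

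\medskip\noindent\emph{The weights.} We claim that
\begin{equation}\label{eq:weights}
2\sigma v=\sQ w+O(e).
\end{equation}
For the standard weights, $f=\sigma^{-1}(1-\sG w/(2\rho))+\Os(\epsilon+\delta^2)$, and \eqref{eq:weights} follows.

For the Sinkhorn weights, write $f=\sigma^{-1}(1+z)$. By \eqref{eq:comm}, their defining equation becomes
\[
(1+\sG)z=-\sG w/\rho+\Os(e)+\Psi(z).
\]
Here $\Psi(0)=0$, and $\Psi$ has Lipschitz constant at most $C(r+\delta)$ on the ball $\|z\|_j\le C\delta$, for any large $j$. The operator $(1+\sG)^{-1}$ is bounded by \eqref{eq:pseudo}. The contraction principle gives a solution $z=-\rho^{-1}(1+\sG)^{-1}\sG w+\Os(e)$. By uniqueness, this solution yields the Sinkhorn weight. Since $v=\sigma z+w/\sigma+O(e)$, we again obtain \eqref{eq:weights}.

In both cases $v=O(\delta)$, and hence $\pi(h)-\rho(h)=O(\delta)$.

\medskip\noindent\emph{The equation.} Write $K=\nabla\phi_0$ and $\phi=\phi_0+\chi$. Put $\mathcal A(\nu,\phi)=\epsilon^{-1}(\sG(\phi\nu)-\phi\,\sG\nu)$. Then \eqref{eq:fixed} reads $\mathcal A(\nu,\phi)=-(h-\pi(h))\sG\nu$.

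Let $X=\delta+\|\nabla\chi\|_\infty$. Taylor expansion under the Gaussian integral gives
\begin{align*}
\mathcal A(\sigma,\phi_0)&=\sigma\Delta\phi_0+2\nabla\sigma\cdot K+\Os(\epsilon),\\
\mathcal A(v,\phi_0)&=2K\cdot\nabla\sG v+\Delta\phi_0\,\sG v+2\epsilon\nabla^2\phi_0:\nabla^2\sG v+\Os(r\delta),\\
\mathcal A(\sigma,\chi)&=\sigma\sB\Delta\chi+2\nabla\sigma\cdot\nabla\sG\chi+\Os(rX),\\
\mathcal A(v,\chi)&=\Os(\delta X/r).
\end{align*}
The last two lines use $\nabla\chi=\Os(X)$. To see this, note that the first two lines give $\chi=\sT\chi+\Os(r\delta)$, while $\|\nabla\sT\chi\|_j\le C_j\|\nabla\chi\|_\infty$.

Put $e'=e+\delta X/r$. Write $\equiv$ for equality up to $\nabla\cdot\Os(e')+\Os(e')$. Add the four lines and multiply by $\sigma$. By \eqref{eq:poisson},
\[
\sigma\Delta\phi_0+2\nabla\sigma\cdot K=-(h-\rho(h))\sigma,
\]
so the leading terms cancel. The term containing $\epsilon\nabla^2\sG v$ is $\equiv0$. By \eqref{eq:comm},
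\[
\rho\sB\Delta\chi+\nabla\rho\cdot\nabla\sG\chi\equiv\sB\nabla\cdot(\rho\nabla\chi).
\]
Using \eqref{eq:poisson} once more, we have
\[
2\sigma K\cdot\nabla\sG v+\sigma\Delta\phi_0\,\sG v=2\nabla\cdot(K\sigma\sG v)+(h-\rho(h))\sigma\sG v .
\]
Altogether,
\begin{equation}\label{eq:star}
\sB\nabla\cdot(\rho\nabla\chi)+2\nabla\cdot(K\sigma\sG v)+2(h-\rho(h))\sigma\sG v\equiv(\pi(h)-\rho(h))\rho .
\end{equation}

\medskip\noindent\emph{The size of $\chi$.} Applying $\sB^{-1}$ to \eqref{eq:star} gives $\nabla\cdot(\rho\nabla\chi)=\nabla\cdot F+F_0$, with $F,F_0=\Os(\delta+e')$. For any $\alpha\in(0,1)$, the Schauder estimate gives
\[
\|\nabla\chi\|_\infty\le C_\alpha(\|F\|_{C^\alpha}+\|F_0\|_\infty)\le N^{o(1)}r^{-\alpha}(\delta+N^{-a}X).
\]
Since $\alpha$ is arbitrarily small, $X\le N^{o(1)}\delta$ and $e'\le N^{o(1)}e$. Moreover,
\[
K[\mu]=K+\nabla\chi+\epsilon\nabla(\sT h-h)=K+\nabla\chi+\Os(\epsilon).
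\]
This proves the first assertion.

\medskip\noindent\emph{The residual.} From now on, $\equiv$ denotes equality up to $\nabla\cdot O(e)+O(e)$. Insert \eqref{eq:weights} in \eqref{eq:star}, apply $\sB^{-1}$ and use \eqref{eq:comm}. We obtain
\[
\nabla\cdot(\rho\nabla\chi)+\sm\nabla\cdot(Kw)+(h-\rho(h))w\equiv(\pi(h)-\rho(h))\rho .
\]
Integration over the torus shows that $\pi(h)-\rho(h)=w(h)+O(e)$. Finally, expanding the definition of $\RR$ gives
\[
\RR\equiv\nabla\cdot(\rho\nabla\chi)+\nabla\cdot(Kw)+(h-\rho(h))w-w(h)\rho\equiv(1-\sm)\nabla\cdot(Kw).\qquad\qed
\]

\section{Proof of lemma \ref{lem:box}}
Along a subsequence, the event $\mathcal S_N(c)\cap\{\E_N(\bar K)\le N^{-a}\}$ has probability bounded below. After shrinking it slightly, we may assume that $\bar K$, $\nabla\bar K$ and the H\"older constant of $\bar K$ are bounded by a constant on $[0,T]\times\{|x|\le2/c\}$. Put $a_1=\min(a,\beta/2)$, $\eta=N^{-a_1/5}$ and $\Lambda=N^{\gamma_0}$. Here $\gamma_0>0$ is sufficiently small in terms of $a_1$, $1-\beta d/2$ and $d$.

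\medskip\noindent\emph{Choice of the box.} Choose $t_1\in[0,T-2\Lambda\epsilon]$ and an index $j$ uniformly at random. With probability bounded below, the event above holds, $|X^j_{t_1}|\le1/c$, and $\kappa:=\bar K_{t_1}(X^j_{t_1})$ satisfies $|\kappa|\ge\kappa_\vartheta+c$.

Let $n_0=n_0(j)$ be the number of particles within distance $r$ of $X^j_{t_1}$ at time $t_1$. Cover a ball of radius $Lr$ by $CL^d$ sets of diameter $r$. Within each set, the numbers $1/n_0(j)$ sum to at most $1$. Hence, for every finite measure $\varpi$ and every $L\ge1$,
\[
\sum_j\frac{\varpi(B(X^j_{t_1},Lr))}{n_0(j)}\le CL^d\,\varpi(\D).
\]
We apply this to three measures:
\begin{itemize}
\item Lebesgue measure on $\{|x|\le2/c\}$, with $L=1$;
\item the counting measure of the particles at time $t_1$, with $L=\Lambda$;
\item the measure $\epsilon^{-1}\int_{t_1}^{t_1+2\Lambda\epsilon}\sum_i(r+\mathfrak e_i(t))\delta_{X^i_t}dt$, with $L=2\Lambda$, where $\mathfrak e_i$ is the summand in $\E_N$.
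\end{itemize}
The mass of the third measure, averaged over $t_1$, is at most $C\Lambda N^{1-a_1}$.

Use the microscopic frame centred at $(t_1,X^j_{t_1})$. With high probability, $Z$ and all the $V^i$ are bounded by $\Lambda^{0.6}$ on $[0,2\Lambda]$. Then $|\bar K-\kappa|^2\le C\Lambda^2r$ on $[0,2\Lambda]\times B_\Lambda$. By Markov's inequality, outside a further event of probability $o(1)$,
\begin{equation}\label{eq:typical}
n_0\ge Nr^d/\Lambda,\qquad\#\{i:Y^i_0\in B_\Lambda\}\le\Lambda^{d+1}n_0,\qquad\sum_iA_i\le\eta^4n_0,
\end{equation}
where
\[
A_i=\int_0^{2\Lambda}1_{B_\Lambda}(Y^i)\big(|k|^2+\vartheta|\nabla k|^2+r^2\big)(Y^i)\,ds .
\]
Fix deterministic $t_1$ and $j$ for which all this holds with probability bounded below.

\medskip\noindent\emph{Comparison with free particles.} Put $D^i=\int_0^\cdot1_{B_\Lambda}(Y^i)(k\,dZ+q\,ds)$. By \eqref{eq:micro}, its drift part is bounded by $C((\Lambda A_i)^{1/2}+A_i)$. For the martingale parts, stop when the accumulated sum of the $A_i$ reaches $\eta^4n_0$, and use Doob's inequality. With high probability, all but $C\Lambda\eta^2n_0$ particles satisfy $\sup|D^i|\le\eta$.

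Suppose that such a particle visits $B_{\Lambda/2}$ during $[0,2\Lambda]$. While it is in $B_\Lambda$, it moves by at most $2\Lambda^{0.6}+2\eta$. It therefore lies in $B_\Lambda$ throughout $[0,2\Lambda]$, and stays within $\eta$ of its free path $Y^i_0+V^i_s$. So, for $1$-Lipschitz $\psi$ supported in a unit ball in $B_{\Lambda^{1/8}}$,
\[
\Big|\sum_i\psi(Y^i_s)-\sum_{i:\,Y^i_0\in B_\Lambda}\psi(Y^i_0+V^i_s)\Big|\le C\Lambda^{d+1}\eta\,n_0 .
\]

\medskip\noindent\emph{Flatness.} Given the state at time $t_1$, these free particles are independent. Their intensity is
\[
\varrho_s(y)=\sum_{i:\,Y^i_0\in B_\Lambda}(2\pi s)^{-d/2}e^{-|y-Y^i_0|^2/2s}.
\]
Put $n=\varrho_\Lambda(0)$, so that $c'\Lambda^{-d/2}n_0\le n\le N$. Consider the range $|y|,|s-\Lambda|\le\Lambda^{1/8}$. The terms with $|Y^i_0|>\Lambda^{0.6}$ are negligible there. The logarithm of every other term varies by at most $C\Lambda^{-1/4}$. Hence $|\varrho_s(y)-n|\le C\Lambda^{-1/4}n$ in this range.

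Apply Hoeffding's inequality to the number of free particles in each cube of a partition with mesh $\Lambda^{-1}$, at times spaced $N^{-1}$ apart. With high probability, each count is within $n_0^{2/3}$ of its mean, and no free particle moves more than $N^{-1/3}$ between consecutive times. By \eqref{eq:typical} and the choice of $\gamma_0$, it follows that
\[
|\langle\mu_s-1,\psi\rangle|\le C\Lambda^{-1/4}
\]
for all the test functions above and all $|s-\Lambda|\le\Lambda^{1/8}$.

Restart the frame at $t_0=t_1+\Lambda\epsilon$, with the same $\kappa$ and $n$ and with $x_0=X^j_{t_1}+r\kappa Z_\Lambda$. Put $\delta=\Lambda^{-1/8}$. We have just proved (Q1). Condition (Q2) and the bound $n\ge\delta^{-2}$ follow from \eqref{eq:typical}. Condition (Q3) holds with high probability on $\mathcal S_N(c)$.\qed

\section{Proof of lemma \ref{lem:reg}}
Fix $s$, put $\ell=\log^2N$, and let $g$ be the Gaussian kernel of $\sG$ on $\R^d$. At every particle we have $N^{-C}\le f\le N^C$ and, by (Q3), $|h|\le CN$. Hence $|\pi(h)|\le CN$. By (Q1) and the decay of $g$, the functions $\sG\mu-1$ and $\sG\nu-1$ are bounded by $C_j\delta$ in every $C^j$ on $B_{1/\delta-2\ell}$.

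\medskip\noindent\emph{A polynomial bound.} Write $\phi_i=\phi(Y^i)$, and similarly $f_i$ and $h_i$. Put $c_{ij}=g(Y^i-Y^j)f_if_j$, with $g$ periodised on the torus. Equation \eqref{eq:microfixed} gives
\[
\sum_jc_{ij}(\phi_i-\phi_j)=r(h_i-\pi(h))\sum_jc_{ij}.
\]
We use the familiar fact that no edge of an electrical network carries more than the total current \cite{LP16}. Suppose that $\phi_i>\phi_j$, and sum the equation over $\{l:\phi_l\ge\phi_i\}$. The interior terms cancel by symmetry, and all boundary terms are positive. Therefore
\begin{equation}\label{eq:current}
g(Y^i-Y^j)|\phi_i-\phi_j|\le N^C\qquad\text{for all }i,j .
\end{equation}
On the torus this holds for all periodic copies.

Let $y\in B_{1/\delta-3\ell}$. By (Q1) there is a particle $Y^o$ within distance $1$ of $y$. If $L=|y-Y^j|\ge3$, there is also a particle $Y^i$ within distance $3$ of $y$ such that $|Y^i-Y^j|\le L-1$. Then $g(y-Y^j)\le Ce^{-L/2}g(Y^i-Y^j)$. Applying \eqref{eq:current} to the pairs $(i,j)$ and $(i,o)$ gives
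\[
g(y-Y^j)|\phi_j-\phi_o|\le N^Ce^{-L/2}.
\]
For $L<3$ this follows directly from \eqref{eq:current}. By \eqref{eq:microfixed}, it yields $|\nabla\phi(y)|+|k(y)|\le N^C$, and hence $b\le N^C$. It also shows that particles beyond distance $\ell$ contribute negligibly, as claimed.

\medskip\noindent\emph{Improvement of the bound.} For $L\le1/(2\delta)$, put $A(L)=\sup_{B_L}|\nabla\chi|$. We have $\sT(\kappa\cdot y)=\kappa\cdot y+2\kappa\cdot\nabla\log\sG\nu$. So differentiating \eqref{eq:microfixed} gives, on $B_{L-\ell}$,
\begin{equation}\label{eq:smooth}
|\nabla^j\chi|\le C_j(A(L)+\delta)\quad(j\ge1),\qquad|\nabla^j(k-\nabla\chi)|\le C_j\delta\quad(j\ge0).
\end{equation}
We may assume that $C_2\ge1$. By (Q1), every ball of radius $1/(2C_2)$ in $B_{L-\ell}$ has $\mu$-mass bounded below. It therefore contains a particle at which $|k|\le Cb$. Using \eqref{eq:smooth} with $j=2$, we obtain
\[
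A(L-\ell-1)\le\tfrac12A(L)+Cb .
\]
Iterating $C\log N$ times from the polynomial bound gives $A(1/(3\delta))\le Cb$. The derivative bounds now follow from \eqref{eq:smooth}. Finally, $r|h-\pi(h)|=|\phi-\sT\phi|\le Cb$ at the origin.\qed

\section{Proofs of lemmas \ref{lem:rules} and \ref{lem:static}}
\begin{proof}[Proof of Lemma \ref{lem:rules}]
For sums, add the subspaces. Here and below, apply the definition with a smaller $\iota$ to accommodate the increase in dimension.

(a) Replace $w_1$ and $w_2$ by their orthogonal projections onto the approximating subspaces. This does not increase their sizes. Take the span of the products of basis elements, and use that multiplication is bounded from $H^{p+d}\times H^{-p}$ to $H^{-p}$.

(b) By \eqref{eq:pseudo}, multiplying $w$ by a cutoff supported in $B$ changes $P(D)w$ negligibly on the smaller ball. Fix $\iota'>0$ and a large $A$. Truncating $P$ smoothly at $|\xi|\sim N^{\iota'}$ changes it by at most $N^{-A}$ as an operator from $H^{-p}$ to $H^{-p'}$, provided that $p'$ is large enough.

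Expand the truncated symbol in a Fourier series on a cube of side $CN^{\iota'}$. By tameness, the terms $e^{iz\cdot\xi}$ with $|z|>N^{\iota'}$ have negligible sum. Thus $P(D)$ is within $2N^{-A}$ of the span of $CN^{2d\iota'}$ deterministic operators, which do not depend on $P$. Apply these operators to the cut off subspace $\mathcal W$, and take the span of the results. The approximation error of $w$ is multiplied by at most a power of $\log N$, which is less than $R$.

For the assertions about $\Ns$, the truncation error is controlled instead by the higher Sobolev norms of the approximant, or by the decay of $P$.

(c) The projection onto $\mathcal W^\perp$ is $\mathcal F_0$-measurable, so it commutes with both integrals. Apply \eqref{eq:bdg} with $L=R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:static}]
By Lemma \ref{lem:reg}, we may cut off outside $B$ every function or measure to which $\sG$ is applied. We have $\sG u\in\Ns(e)$, with size $\delta$. Expand $f=(1+\sG u)^{-1/2}$ to a sufficiently high fixed order, and use Lemma \ref{lem:rules}(a). For $v=\nu-1$ this gives
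\begin{equation}\label{eq:v}
2v-\sQ u\in\NN(\delta e).
\end{equation}
In particular $v\in\NN(e)$, and $v$ has size $\delta$.

As observed after \eqref{eq:sources}, $h\in\Ns(N^{-2})$. Expanding $1/\sG\nu$ in the same way gives $\sT h-h\in\Ns(e)$. Also $r(h-\pi(h))$ belongs to $\Ns(N^{-2})$, and it has size $b$ by Lemma \ref{lem:reg}.

Multiply the first equation in \eqref{eq:microfixed} by $\sG\nu$. Using $\sG(y\nu)-y\sG\nu=2\nabla\sG\nu$ and $\sG-1=\sB\Delta$, we obtain the exact identity
\begin{equation}\label{eq:local}
\sB\Delta\chi+2\kappa\cdot\nabla\sG v=-\big(\sG(\chi v)-\chi\,\sG v\big)-r(h-\pi(h))(1+\sG v).
\end{equation}

Suppose that $\chi\in\Ns(e')$. This holds initially with $e'=b$. By Lemma \ref{lem:rules}, the right side of \eqref{eq:local} lies in $\Ns(be+\delta e')$. Since $\sB^{-1}$ is tame,
\[
\Delta\chi\in\Ns((1+b)e+\delta e').
\]
On a smaller ball, $\chi$ is the Newtonian potential of a cutoff of $\Delta\chi$, plus a harmonic function bounded by $N^C$. The potential is a fixed linear map, with norm at most $R^C$ on each $H^p(B)$. On the ball of half the radius, the harmonic function is negligibly close to a polynomial of degree at most $\log^2N$. These polynomials form a deterministic space of dimension $N^{o(1)}$. Hence
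\[
\chi\in\Ns((1+b)e+\delta e').
\]
After $\lceil1/a_0\rceil$ repetitions we obtain $\chi\in\Ns((1+b)e)$.

Since $\delta(1+b)\le2b$, the right side of \eqref{eq:local} now lies in $\Ns(be)$. Applying $\sB^{-1}$ and using \eqref{eq:v} gives
\[
\Delta\chi+\sm\,\kappa\cdot\nabla u\in\NN(be).
\]
Finally, $k-\nabla\chi=r\nabla(\sT h-h)\in\Ns(be)$. Both assertions follow.
\end{proof}

\end{document}
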